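# HOW MANY GRAPHS ARE NEEDED TO REPRESENT THE CLOSURE OF *k* INDEPENDENCY STATEMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reasoning system is usually told a few irrelevancies and must work out the rest. [Geiger 1988] showed that every semi-graphoid can be stored as a collection of graphs, and asked how effective such collections are for the closure of a small number of statements.

We answer this question in the worst case, over any number of variables. The graphoid closure of $k$ statements requires exactly $p_k-1$ undirected graphs, where $p_k=2^{\Theta(2^k)}$ counts the partitions of the $k$-cube produced by decision trees. The first values are 1, 7, 145, 61711 and 14665580641. The pseudo-graphoid closure requires exactly $2^k-1$ undirected graphs, and the semi-graphoid closure between $p_k-1$ and $(p_k-1)^2$. Directed acyclic graphs do not remove the double exponential. When they are allowed, and the given statements are all saturated or all marginal, the worst case for the semi-graphoid closure is exactly the number of perfect matchings of the $k$-cube produced by decision trees.

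## 1. INTRODUCTION

Knowledge about relevance arrives in small amounts. A hospital manager may know that events in the east wing have no bearing on those in the west wing, and that events of the day shift have no bearing on those of the night shift. Further judgments follow from combining the two. It would be convenient to draw all of them in advance, so that any later query can be answered by inspecting a graph.

Let the *statement* $I(x,z,y)$, for disjoint subsets of a finite set $U$ of variables, assert that $x$ and $y$ are independent given $z$. Statements are combined by the following axioms.

(Symmetry) $$I(x,z,y)\Rightarrow I(y,z,x)\tag{1.a}$$

(Decomposition) $$I(x,z,y\cup w)\Rightarrow I(x,z,y)\tag{1.b}$$

(Weak union) $$I(x,z,y\cup w)\Rightarrow I(x,z\cup w,y)\tag{1.c}$$

(Contraction) $$I(x,z,y)\ \&\ I(x,z\cup y,w)\Rightarrow I(x,z,y\cup w)\tag{1.d}$$

(Intersection) $$I(x,z\cup w,y)\ \&\ I(x,z\cup y,w)\Rightarrow I(x,z,y\cup w)\tag{1.e}$$

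The closure of a set $\Sigma$ under all five axioms is its *graphoid closure* $gr(\Sigma)$. Omitting Intersection gives the *semi-graphoid closure* $sg(\Sigma)$. Omitting Contraction gives the *pseudo-graphoid closure* $ps(\Sigma)$.

One graph often cannot represent a closure. [Paz 1987] therefore used collections of undirected graphs, and gave an algorithm that constructs them for pseudo-graphoids. [Geiger 1988] proved that a set of statements can be represented by a collection of undirected graphs, or of directed acyclic graphs (DAGs), iff it obeys (1.a)–(1.c). In his construction, $k$ statements closed under these three axioms take $k$ graphs. Section 6 of that report asks how the scheme performs on the semi-graphoid closure of a modest number of statements, and what is gained by using both kinds of graphs. [Shachter 1991] later developed an inference method on such collections.

The counting argument of Verma, reported in [Geiger 1988], shows that a typical semi-graphoid needs exponential space. It does not apply here, because $k$ statements on $n$ variables are described by $2kn$ bits. The closest earlier result is that of [Studený 1994]: the semi-graphoid closure of two statements follows by (1.a)–(1.c) from at most 19 statements, and hence takes at most 19 graphs. [Studený 1998] and [Baioletti, Busanello & Vantaggi 2009] give procedures that compute such lists for any input. We know of no published bound on the number of graphs for general $k$, apart from the bound $4^{4^k}$ obtained at once by merging variables that play the same role in every given statement.

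Our answers are expressed by two sequences. The number $p_k$ counts the partitions of $\{0,1\}^k$ into the leaves of a decision tree, and $m_k$ counts those in which every part has two points. Both are $2^{\Theta(2^k)}$.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $p_k-1$ | 1 | 7 | 145 | 61,711 | 14,665,580,641 |
| $m_k$ | 1 | 2 | 9 | 232 | 206,065 |

For example, we exhibit five statements on 112 variables whose graphoid closure needs 14,665,580,641 undirected graphs, and prove that no five statements need more. Decision trees appear because Contraction behaves like a conjunction that is evaluated one argument at a time. Evaluation from left to right determines which variables are conditioned on. Evaluation from right to left determines which variables are left out.

Section 2 reviews multi-graph models. Section 3 studies the two sequences, and section 4 translates derivations into decision trees. Section 5 treats undirected graphs and section 6 adds DAGs. Section 7 lists the results and what remains open.

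## 2. MULTI-GRAPH MODELS

The *support* of $I(x,z,y)$ is $x\cup y\cup z$, and its *conditioning set* is $z$. The statement is *marginal* if $z=\emptyset$, and *saturated* if its support is $U$. Saturated statements correspond to the multivalued dependencies of database theory. A statement is *trivial* if $x$ or $y$ is empty. A *dependency model* is a set of statements, and we take every model, and every closure, to include the trivial ones.

**Definition:** An undirected graph or a DAG with node set $V\subseteq U$ *displays* $I(x,z,y)$ if $x\cup y\cup z\subseteq V$ and $z$ separates (d-separates) $x$ from $y$. The graph is an *I-map* of a model $M$ if all that it displays is in $M$. A collection of I-maps *represents* $M$ if every nontrivial statement of $M$ is displayed by one of them.

**Remark:** The containment between support and node set is printed in the opposite direction in [Geiger 1988]. We use the direction required by the example and the proof given there.

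**Definition:** $ug(M)$, $dag(M)$ and $mix(M)$ are the least sizes of a collection representing $M$ that consists, respectively, of undirected graphs, of DAGs, and of graphs of either kind.

We use three standard facts. For the first two see [Pearl 1988], and for the third [Lauritzen et al. 1990].

1. The statements displayed by one graph, of either kind, obey (1.a)–(1.e) and also *Composition*: $I(x,z,y)\ \&\ I(x,z,w)\Rightarrow I(x,z,y\cup w)$.
2. For every chordal graph there is a DAG that displays the same statements.
3. Let $A$ consist of $x\cup y\cup z$ and all its ancestors in a DAG. The *moral graph* of $A$ links two members of $A$ if they are adjacent or have a common child in $A$. Then $z$ d-separates $x$ from $y$ iff it separates them in the moral graph.

**Lemma 1:** [Pearl & Paz 1987] Let $M$ obey (1.a)–(1.c) and (1.e), and let $V\subseteq U$. Some undirected I-map of $M$ displays every statement of $M$ with support $V$.

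**Proof:** Link $\alpha,\beta\in V$ unless $I(\alpha,V-\{\alpha,\beta\},\beta)\in M$. By Weak union, this graph displays the statements with support $V$.

Suppose $z$ separates $x$ from $y$. Let $x'$ be the union of the components, after deleting $z$, that meet $x$, and let $y'=V-z-x'$. No link joins $x'$ to $y'$. Intersection gives $I(x'',V-x''-y'',y'')\in M$ for all $x''\subseteq x'$ and $y''\subseteq y'$, by induction on $|x''|+|y''|$. Decomposition then gives $I(x,z,y)\in M$. □

## 3. TREE PARTITIONS

A *subcube* of $\{0,1\}^k$ is obtained by fixing some coordinates and leaving the others *free*. Subcubes of dimension 0 and 1 are *points* and *edges*, and the *direction* of an edge is its free coordinate.

A *decision tree* on a subcube $Q$ has root $Q$. Each of its vertices is a subcube, and each internal vertex has as children its two halves along some free coordinate. The tree is *full* if all leaves are points.

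**Definition:** A *tree partition* of $Q$ is the set of leaves of a decision tree on $Q$. Its members are *cells*. A *tree matching* is a tree partition whose cells are all edges. The numbers of tree partitions and tree matchings of $\{0,1\}^k$ are $p_k$ and $m_k$.

Let $P$ be a tree partition, and let $Q$ be a subcube that is a union of cells. We say that $P$ *uses* coordinate $i$ in $Q$ if $i$ is free in some cell inside $Q$. Restricting the tree to $Q$ shows that these cells form a tree partition of $Q$. So, unless $Q$ is a cell, some free coordinate of $Q$ is unused. Always splitting along the least such coordinate gives the *canonical tree* $T(P)$, whose leaves are the cells of $P$.

**Lemma 2:** Let $L$ be a subcube of dimension at least 2, with a free coordinate $b$. Some tree matching of $L$ uses exactly the free coordinates other than $b$.

**Proof:** Split $L$ along $b$. In dimension 2 the halves are the required edges. Otherwise match the halves by induction, omitting a different coordinate in each. □

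**Lemma 3:** For $k\ge1$ there are $m_k$ full decision trees such that every tree partition of $\{0,1\}^k$ consists of vertices of one of them.

**Proof:** For each tree matching $R$, take $T(R)$ and split each of its leaves into two points.

Let $P$ be a tree partition. The points among the leaves of $T(P)$ come in sibling pairs, and points are vertices of every full tree. We may therefore merge these pairs and assume that no cell is a point. We may also assume that $P$ has at least two cells.

Refine the leaves of $T(P)$ into a tree matching $R$, in order of increasing dimension. Leaves of dimension 1 are kept. Let $L$ be a larger leaf, with sibling $L'$.

*Case 1:* $L'$ is a leaf. Match $L$ and $L'$ by lemma 2, omitting different coordinates.

*Case 2:* $L'$ is internal. The leaves below it are smaller than $L$, so they are already matched. Choose a coordinate $b$ used there, and match $L$ by lemma 2, omitting $b$.

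In either case $R$ uses every free coordinate of $L$ in the parent of $L$. Hence $P$ and $R$ use the same coordinates in every internal vertex of $T(P)$. The two canonical trees make the same splits at these vertices, so every cell of $P$ is a vertex of $T(R)$. □

**Lemma 4:**

(a) $p_0=1$, $p_1=2$, $m_0=0$, $m_1=1$, and for $k\ge2$,
$$p_k=1+\sum_{j=1}^k(-1)^{j-1}\binom kj p_{k-j}^{\,2^j},\qquad m_k=\sum_{j=1}^k(-1)^{j-1}\binom kj m_{k-j}^{\,2^j}.$$

(b) For $k\ge1$, $p_{k-1}\le m_k\le p_k$ and $p_k^2<p_{k+1}$.

(c) For $k\ge5$, $1.05\cdot2^k<\log_2p_k<1.15\cdot2^k$.

**Proof:** (a) A tree partition has more than one cell iff it leaves some coordinate unused. Those that leave $j$ given coordinates unused are obtained by choosing independently a tree partition of each of $2^j$ subcubes of dimension $k-j$. The same holds for matchings. Apply inclusion and exclusion.

(b) Splitting along the first coordinate gives $p_k^2<p_{k+1}$, and $m_k\le p_k$ is clear.

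Let $P$ be a tree partition of $\{0,1\}^{k-1}$. For each cell $L$, keep $L\times\{0,1\}$ if it is an edge, and otherwise match it by lemma 2, omitting coordinate $k$. This gives a tree matching $R$. For each vertex $Q$ of $T(P)$, the coordinates below $k$ that $R$ uses in $Q\times\{0,1\}$ are those that $P$ uses in $Q$. Thus $T(P)$ can be rebuilt from $R$, starting at the root. Hence $p_{k-1}\le m_k$.

(c) For $k\ge2$ we have $p_k\le kp_{k-1}^2$, because the right side counts every partition with at least two cells, and counts the partition into points $k$ times. Together with (b), this shows that $2^{-k}\log_2p_k$ increases with $k$, by at most $2^{-k}\log_2k$ at step $k$. Its value at $k=5$ lies between 1.05 and 1.06. By concavity of the logarithm, $\sum_{k\ge6}2^{-k}\log_2k\le\frac1{32}\log_27<0.09$. □

## 4. DERIVATIONS AS DECISION TREES

We identify $I(x,z,y)$ with the function $s:U\to\{0,1,c,d\}$ that equals 1 on $x$, 0 on $y$, $c$ (conditioned) on $z$, and $d$ (dropped) elsewhere. We call 0 and 1 *bits*, and $c$ and $d$ *letters*.

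Symmetry is the operation $\neg$ that exchanges the bits and fixes the letters. To *lower* a bit is to replace it with a letter. We say that $t$ *dominates* $s$ if $s$ is obtained by lowering zero or more bits of $t$. In that case $s$ follows from $t$ by (1.a)–(1.c).

The two binary axioms correspond to the following partial operations. The row gives the first argument, and a dash means undefined.

$$\begin{array}{c|cccc}*&0&1&c&d\\\hline0&0&0&0&d\\1&0&1&c&d\\c&c&c&c&-\\d&0&d&-&d\end{array}\qquad\qquad\begin{array}{c|cccc}\circ&0&1&c&d\\\hline0&0&0&0&d\\1&0&1&c&d\\c&0&c&c&-\\d&d&d&-&d\end{array}$$

They act on statements variable by variable, and the result is defined when it is defined at every variable. These are tabular forms of the generalized contraction of [Studený 1998] and the generalized intersection of [Baioletti, Busanello & Vantaggi 2009]. Lemma 5 is essentially due to these authors.

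Fix $\Sigma=\{\sigma_1,\dots,\sigma_k\}$. A *term* $F$ is built from symbols $\xi_1,\dots,\xi_k$ by $\neg$, $*$ and $\circ$. Its *value* is the statement $F(\sigma_1,\dots,\sigma_k)$, provided every operation in it is defined. For $gr(\Sigma)$ all terms are *allowed*. For $sg(\Sigma)$ we allow terms without $\circ$, and for $ps(\Sigma)$ terms without $*$.

**Lemma 5:** Each of the three closures is closed under its allowed operations. Each of its nontrivial statements is dominated by the value of an allowed term.

**Proof:** Two statements $s,t$ are the antecedents of an instance of (1.d) iff every pair $(s(u),t(u))$ is one of
$$(1,1),\quad(0,c),\quad(d,0),\quad(c,c),\quad(d,d).$$
The conclusion is then $s*t$. The same holds for (1.e) and $\circ$, with $(c,0)$ in place of $(d,0)$.

In each table, every pair with a defined entry can be lowered to one of the five pairs without changing the entry. This proves the first assertion.

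In each table, replacing a letter argument by a bit keeps a defined entry defined, and either leaves it unchanged or turns it from a letter into a bit. So if $s$ and $t$ dominate the antecedents of a binary axiom, the corresponding product is defined and dominates the conclusion. The second assertion follows by induction on derivations. Trivial antecedents can be ignored, since a step with one yields either a trivial statement or its other antecedent. □

The *type* of a variable $u$ is the word $(\sigma_1(u),\dots,\sigma_k(u))$. For a word $w\in\{0,1,c,d\}^k$, let $w^0$ be the point obtained by replacing all letters with 0. For a letter $e$, let $w^e$ be the subcube through $w^0$ whose free coordinates are those with $w_i=e$. We write $u^e$ for $w^e$ when $w$ is the type of $u$.

The next lemma is the source of all our upper bounds. Although there are $4^k$ types, a term treats each letter according to a partition of only $2^k$ points. The proof uses the fact that $*$, restricted to $\{0,1,c\}$, is the sequential conjunction of [McCarthy 1963].

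**Lemma 6:** Let $F$ be a term, and let $f$ be the Boolean function it computes on $\{0,1\}^k$. In the following, $w$ ranges over the words at which $F$ is defined.

(a) If $F(w)$ is a bit, then $F(w)=f(w^0)$.

(b) There is a tree partition $D_F$, with $f$ constant on each cell, such that $F(w)\ne d$ iff $w^d$ lies inside a cell.

(c) If $F$ has no $\circ$, there is a tree partition $C_F$, with $f$ constant on each cell, such that $F(w)\ne c$ iff $w^c$ lies inside a cell.

(d) If $F$ has no $*$, then $D_F$ can be taken to be the partition according to the coordinates that occur in $F$.

**Proof:** Fix a letter $e$, and obtain $w'$ from $w$ by replacing each $e$ with 0. We claim that $F(w')=F(w)$ unless $F(w)=e$, in which case $F(w')$ is a bit.

The claim is clear for a symbol and is preserved by $\neg$. Consider a binary operation. If neither argument is $e$, the arguments do not change and the entry is not $e$. If one argument is $e$, the other is not the opposite letter, because the entry is defined. Both new arguments are therefore bits, and the new entry is their conjunction. By the tables, the old entry was either $e$, or was 0 with one argument equal to 0. The claim follows.

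Applying the claim to both letters proves (a). The claim also reduces (b) to words over $\{0,1,d\}$, and (c) to words over $\{0,1,c\}$.

On a word over $\{0,1,d\}$, evaluate $F$ by the following procedure.

- For $\xi_i$, read coordinate $i$. If it is $d$, abort the whole computation.
- For $\neg G$, evaluate $G$ and negate.
- For $G*H$, evaluate $H$. If it is 0, return 0. Otherwise evaluate and return $G$.
- For $G\circ H$, evaluate both and return their conjunction.

By the tables, the procedure aborts iff $F(w)=d$, and otherwise returns $F(w)$. On points of the cube, with repeated readings skipped, it is a decision tree for $f$. Let $D_F$ be its set of leaves.

The run on $w$ agrees with the run on every point of $w^d$ until a coordinate equal to $d$ is read. If this never happens, all these points reach one leaf. If it does happen, two of them go to different children. This proves (b). When $F$ has no $*$, the procedure reads every coordinate occurring in $F$, which proves (d).

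For (c), abort on reading $c$, and evaluate $G*H$ starting with $G$. The same argument applies. □

The closure has a simpler description when only one letter occurs. Call a statement an *$e$-statement* if its values lie in $\{0,1,e\}$. The $c$-statements are the saturated ones, and the $d$-statements are the marginal ones.

Let $\Sigma$ consist of $e$-statements. For a tree partition $P$ and a coloring $\chi:P\to\{0,1\}$, define
$$s_{P,\chi}(u)=\begin{cases}\chi(L)&\text{if }u^e\subseteq L\in P,\\ e&\text{if }u^e\text{ lies in no cell.}\end{cases}$$

**Lemma 7:** If $\Sigma$ consists of $e$-statements, every $s_{P,\chi}$ belongs to $sg(\Sigma)$, and every nontrivial statement of $sg(\Sigma)$ is dominated by one of them.

**Proof:** The second assertion follows from lemmas 5 and 6. For the first, use induction on a tree for $P$. A single leaf gives a trivial statement. Otherwise let the root split along $i$. Let $s_0$ and $s_1$ be the statements of its two colored subtrees, each regarded as a tree on the whole cube that never splits along $i$. By the tables, $s_{P,\chi}$ equals
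$$\neg\big(\neg(\sigma_i*s_1)*\neg((\neg\sigma_i)*s_0)\big)\quad\text{if }e=c,$$
$$\neg\big(\neg(s_1*\sigma_i)*\neg(s_0*(\neg\sigma_i))\big)\quad\text{if }e=d.$$
Indeed, these expressions equal $s_1$, $s_0$ or $e$ where $\sigma_i$ equals 1, 0 or $e$, respectively. □

## 5. THE NUMBER OF UNDIRECTED GRAPHS

In this section we determine the worst case for graphoids and pseudo-graphoids, and bound it for semi-graphoids. Lemma 6 limits the number of supports that have to be considered, and lemma 1 supplies one graph for each. For the lower bound we construct an input in which every one of these supports must be the node set of some graph. Lemma 8 identifies statements that no I-map may display, and lemma 9 shows that a graph with any additional node displays one.

**Definition:** The variables of $U_k$ are the points and edges of $\{0,1\}^k$, so $|U_k|=(k+2)2^{k-1}$. For a letter $e$, the set $\Sigma_k^e$ consists of $\sigma_1,\dots,\sigma_k$, where $\sigma_i(u)=e$ if $u$ is an edge of direction $i$, and otherwise $\sigma_i(u)$ is the $i$-th coordinate of $u$.

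Thus $\sigma_i$ declares two opposite faces of the cube independent, and $u^e=u$ for every variable.

**Definition:** A statement *splits* a set $S\subseteq U$ if its set of values on $S$ is exactly $\{0,1\}$. Given a set $\Sigma$ of $e$-statements, an $e$-statement is *refuted* if it splits a set that no member of $\Sigma$ splits.

The distributions in the next proof are the usual ones for marginal and saturated statements ([Geiger, Paz & Pearl 1991], [Sagiv et al. 1981]).

**Lemma 8:** A refuted statement fails in some probability distribution that obeys $\Sigma$, and so is not in $sg(\Sigma)$. If $e=d$, the distribution can be taken strictly positive, and the statement is not in $gr(\Sigma)$ either.

**Proof:** Let $S$ be the set in question. Every distribution obeys (1.a)–(1.d), and strictly positive ones obey (1.e). It suffices to give a distribution in which an $e$-statement fails iff it splits $S$. All variables are binary.

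For $e=d$, give the assignment $a$ probability $2^{-|U|}\big(1+\frac12(-1)^{\sum_{u\in S}a_u}\big)$. The marginal on a set is uniform iff the set does not contain $S$. Hence $I(x,\emptyset,y)$ fails if it splits $S$. If it does not split $S$, then $S\not\subseteq x\cup y$, or $S\subseteq x$, or $S\subseteq y$. In each case the marginal on $x\cup y$ factors.

For $e=c$, let the variables of $S$ equal one fair coin, and let the others be constant. A saturated statement holds if $z$ meets $S$ or if $S$ lies on one side. Otherwise it splits $S$ and fails. □

Color each subcube by the parity of the number of ones in its least point. Let $s_P$ denote $s_{P,\chi}$ for this coloring.

**Lemma 9:** Take $\Sigma=\Sigma_k^d$, and let $P$ have at least two cells. Then $s_P$ is nontrivial. If an undirected graph displays $s_P$ and no refuted statement, its node set is the support of $s_P$.

**Proof:** We first show that a subcube $Q$ which is a union of at least two cells contains cells of both colors. The least point $a$ of $Q$ is the least point of its cell $L$. Some free coordinate of $Q$ is fixed in $L$, and changing that coordinate of $a$ gives a point $a'\in Q-L$. The only point of $Q$ below $a'$ is $a$. So $a'$ is the least point of its own cell, which has the other color. Taking $Q=\{0,1\}^k$ shows that $s_P$ is nontrivial.

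Let a graph on $V$ display $s_P$. Since $s_P$ is marginal, no component meets both of its sides. Assigning a bit to each component extends $s_P$ to a displayed marginal statement $t$ with support $V$.

Suppose some $u\in V$ is outside the support of $s_P$. Then $u$ is an edge lying in no cell. Let $Q$ be a minimal subcube that contains $u$ and is a union of cells. Let $S$ consist of $u$ and all points and edges contained in cells inside $Q$. As $Q$ contains cells of both colors, $t$ splits $S$.

If $i$ is fixed in $Q$, then $\sigma_i$ is constant on $S$. If $i$ is free in $Q$, then either $u$ has direction $i$ or $P$ uses $i$ in $Q$; otherwise one half of $Q$ would contradict minimality. So $S$ contains an edge of direction $i$, on which $\sigma_i$ equals $d$. Hence no $\sigma_i$ splits $S$. Thus $t$ is refuted, a contradiction. □

**Theorem 10:** For every set $\Sigma$ of $k\ge1$ statements, on any number of variables,
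$$ug(gr(\Sigma))\le p_k-1\qquad\text{and}\qquad ug(ps(\Sigma))\le2^k-1.$$
Both bounds are attained by $\Sigma_k^d$.

**Proof:** By lemma 5 it suffices to display the nontrivial values of allowed terms. If the value of $F$ is nontrivial, lemma 6(a) shows that $f$ is not constant, so $D_F$ has at least two cells. By lemma 6(b), $D_F$ determines the support of the value. There are therefore at most $p_k-1$ supports. For terms without $*$, lemma 6(d) leaves at most $2^k-1$. Lemma 1 gives one I-map for each support.

Now let $\Sigma=\Sigma_k^d$. By lemma 7, $gr(\Sigma)$ contains every $s_P$. The support of $s_P$ determines $P$, because the cells are the connected components formed by its points and edges. By lemmas 8 and 9, a representation needs graphs with $p_k-1$ different node sets.

For nonempty $J\subseteq\{1,\dots,k\}$, let $P_J$ be the partition according to the coordinates in $J$. Their parity is computed by a term in $\neg$ and $\circ$ in which exactly these coordinates occur. By lemma 6, its value is $s_{P_J}$. So $ps(\Sigma)$ contains these $2^k-1$ statements. Since $ps(\Sigma)\subseteq gr(\Sigma)$, lemmas 8 and 9 again require a separate graph for each. □

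Without Intersection, lemma 1 is unavailable. The second tree of lemma 6 takes its place.

**Theorem 11:** For every set $\Sigma$ of $k\ge1$ statements on $n$ variables, $sg(\Sigma)$ is represented by at most $(p_k-1)^2$ chordal graphs, and hence by at most that many DAGs. The chordal graphs can be constructed in time $2^{O(2^k)}n^2$. If the statements are marginal, $p_k-1$ of them suffice. Moreover, $ug(sg(\Sigma_k^d))=p_k-1$.

**Proof:** Consider terms without $\circ$. By lemma 6, the support $V$ and the conditioning set $z$ of a value are determined by $D_F$ and $C_F$. For a nontrivial value, both partitions have at least two cells. So at most $(p_k-1)^2$ pairs $(V,z)$ arise from nontrivial values. If $\Sigma$ is marginal, then $z=\emptyset$, and at most $p_k-1$ arise.

Fix one such pair. The values with this support and conditioning set are closed under $\neg$ and $*$. The sets on which they equal 1 are therefore closed under intersection and under complement in $V-z$. Hence these sets are exactly the unions of blocks of some partition $B_1,\dots,B_r$ of $V-z$.

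Take the graph on $V$ whose cliques are the sets $z\cup B_j$. It is chordal and displays all these values. If it displays a nontrivial $I(x,z',y)$, then $z\subseteq z'$, and no block meets both $x$ and $y$. That statement is dominated by the value which equals 1 exactly on the blocks meeting $x$. So the graph is an I-map. By lemma 5, these graphs represent $sg(\Sigma)$.

By lemma 6, a value is determined by $(f,C_F,D_F)$. There are thus at most $2^{2^k}p_k^2=2^{O(2^k)}$ values. They can be listed by starting with $\Sigma$ and applying $\neg$ and $*$ until nothing new appears. Grouping them by $(V,z)$ gives the graphs within the stated time.

The lower bound for $\Sigma_k^d$ follows from lemmas 7–9, as in theorem 10. □

**Remark:** The proof shows that $2^{O(2^k)}$ statements dominate all nontrivial members of $sg(\Sigma)$. This extends the bound of [Studený 1994] to every $k$. For $k=2$, count the triples $(f,C,D)$ in which $f$ is nonconstant and taken up to negation, and $C$ and $D$ are coarsest tree partitions on whose cells $f$ is constant. The two coordinates give one triple each, the four conjunctions give four each, and parity gives one. The total is 19, the length of Studený's list.

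## 6. EXTENSIONS TO DIRECTED GRAPHS

Lemma 9 fails for DAGs, where an additional node can be a common child of the two sides. In this section we determine exactly how much is saved when the input is marginal or saturated. Lemma 12 gives $m_k$ statements no two of which can share a graph. Lemma 13 gives one graph for each of the $m_k$ trees of lemma 3.

**Lemma 12:** Take $\Sigma=\Sigma_k^e$, and let $R\ne R'$ be tree matchings. An undirected graph or DAG that displays both $s_R$ and $s_{R'}$ displays a refuted statement.

**Proof:** Let $Q$ be a minimal subcube that is a union of cells of $R$, is a union of cells of $R'$, and is matched differently by the two. Its dimension is at least 2. Every free coordinate of $Q$ is used in $Q$ by $R$ or by $R'$, since otherwise one half of $Q$ would be a smaller choice.

We claim that if $R$ uses $i$ in $Q$, then it has edges of direction $i$ of both colors in $Q$. Let $H$ be the half of $Q$ in which coordinate $i$ is 0. It has equally many even and odd points. Each edge of $R$ inside $H$ covers one of each. The remaining points of $H$ are the least points of the edges of direction $i$, so these edges are equally divided between the colors. The same holds for $R'$.

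Fix a point $v\in Q$. Let $y$ be the set of edges of $R$ in $Q$ whose color differs from $s_R(v)$. Define $y'$ in the same way from $R'$ and $s_{R'}(v)$. By the claim, $S=\{v\}\cup y\cup y'$ contains an edge in every free direction of $Q$. The statements $\sigma_i$ for the fixed coordinates are constant on $S$. So no member of $\Sigma$ splits $S$.

By Symmetry and lowering, the graph displays the $e$-statement with sides $\{v\}$ and $y$, and the $e$-statement with sides $\{v\}$ and $y'-y$. Apply Intersection if $e=c$, and Composition if $e=d$. The graph then displays the $e$-statement with sides $\{v\}$ and $y\cup y'$, which splits $S$. □

**Lemma 13:** Let $\Sigma$ be any set of $k$ $e$-statements, and let $T$ be a full decision tree. Some I-map of $sg(\Sigma)$ displays every $s_{P,\chi}$ for which $P$ consists of vertices of $T$. It can be taken to be a chordal graph if $e=c$, and a DAG if $e=d$.

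**Proof:** For $u\in U$, let $\nu(u)$ be the smallest vertex of $T$ containing $u^e$. Link two variables when their vertices are nested or equal. If $P$ consists of vertices of $T$, then $s_{P,\chi}(u)$ is a bit iff $\nu(u)$ lies inside a cell. No link joins variables whose vertices lie inside different cells.

For $A\subseteq U$, let $P_A$ consist of the maximal vertices among $\{\nu(u):u\in A\}$, together with the points outside all of them. This is a tree partition.

*Case 1:* $e=c$. The graph is chordal, because on any cycle the two neighbors of a variable with smallest $\nu(u)$ are linked. By the first paragraph, it displays the required statements.

As in lemma 1, every displayed statement is dominated by a displayed saturated statement $t$. Let $A$ be the set on which $t$ is a bit. If $u\in A$ and $\nu(u)$ is maximal, then $u$ is linked to every other member of $A$ whose vertex lies inside $\nu(u)$. So $t$ is constant on these members. Coloring $P_A$ accordingly gives an $s_{P_A,\chi}$ that dominates $t$. By lemma 7, the graph is an I-map.

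*Case 2:* $e=d$. Direct every link from the smaller vertex to the larger, breaking ties by a fixed order of $U$. The result is a DAG. The support of a required $s_{P,\chi}$ contains the parents of all its members, and no link joins its two sides. So the DAG displays it.

Conversely, suppose the DAG displays $I(x,z,y)$. Let $A$ consist of $x\cup y\cup z$ and its ancestors. Among the members of $A$ whose vertices lie inside one maximal vertex, there is one that is a child of all the others. These members therefore form a clique in the moral graph of $A$, and the clique cannot meet both $x$ and $y$. Color a cell of $P_A$ with 1 iff it contains $\nu(u)$ for some $u\in x$. Then $s_{P_A,\chi}$ is marginal, equals 1 on $x$ and 0 on $y$, and is a bit on $z$. It dominates $I(x,z,y)$, and lemma 7 applies. □

**Theorem 14:** Let $\Sigma$ be a set of $k\ge1$ statements, on any number of variables.

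(a) If they are saturated, then $ug(sg(\Sigma))\le m_k$ and $dag(sg(\Sigma))\le m_k$.

(b) If they are marginal, then $dag(sg(\Sigma))\le m_k$.

(c) These bounds cannot be improved, even by mixing the two kinds of graphs:
$$mix(sg(\Sigma_k^c))=mix(sg(\Sigma_k^d))=m_k.$$
Also $mix(gr(\Sigma_k^d))\ge m_k$.

**Proof:** For (a) and (b), apply lemma 13 to each tree of lemma 3. By lemma 7, the resulting graphs represent $sg(\Sigma)$.

For (c), the case $k=1$ is immediate. For $k\ge2$, each of the models contains the $m_k$ statements $s_R$, which are nontrivial because both colors occur. By lemmas 8 and 12, no I-map displays two of them. □

We can now say how modest the number of statements must be in relation to the number of variables.

**Theorem 15:** Let $k\ge2$ and $n\ge8$. Over all sets $\Sigma$ of at most $k$ statements on $n$ variables, the maximum of each of
$$ug(sg(\Sigma)),\quad dag(sg(\Sigma)),\quad mix(sg(\Sigma)),\quad ug(gr(\Sigma)),\quad mix(gr(\Sigma))$$
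is $2^{\Theta(\min(n,\,2^k))}$.

**Proof:** There are $4^n$ statements, and one graph per statement suffices [Geiger 1988, Theorem 11]. Theorems 10 and 11, with lemma 4, give the upper bound $2^{O(2^k)}$.

For the lower bound let $j=\min(k,\lfloor\log_2n\rfloor-1)\ge2$. Restrict $\Sigma_j^d$ to the points and the edges of directions 1 and 2. These are $2^{j+1}\le n$ variables. Add further variables, dropped from every statement, to reach $n$.

There are $2^{2^{j-2}}$ tree matchings using only these two directions, since each of $2^{j-2}$ squares can be matched in two ways. Lemmas 7 and 8 hold on any set of variables, and the proof of lemma 12 uses only a point and edges of the two matchings. So each of these matchings needs its own graph. Finally, $2^{j-2}\ge\min(2^k/4,\ n/16)$. □

In the worst case, then, the number of graphs is polynomial in $n$ exactly when $k\le\log_2\log_2n+O(1)$. It is already $2^{\Omega(n)}$ when $k$ reaches $\log_2n$.

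**Remark:** The lower bounds do not stem from the incompleteness of the axioms. By lemma 8, those proved for $sg(\Sigma_k^e)$ hold equally for the set of all statements true in every probability distribution that obeys $\Sigma_k^e$.

## 7. CONCLUSIONS

We have shown that Contraction acts on statements as a pair of decision trees, and used this to measure multi-graph representations. In the worst case over all sets of $k$ statements:

1) The pseudo-graphoid closure needs exactly $2^k-1$ undirected graphs.

2) The graphoid closure needs exactly $p_k-1$ undirected graphs.

3) The semi-graphoid closure needs between $p_k-1$ and $(p_k-1)^2$ undirected graphs. With DAGs, alone or mixed with undirected graphs, it needs between $m_k$ and $(p_k-1)^2$.

4) The semi-graphoid closure of saturated statements needs exactly $m_k$ graphs, whichever kinds are used.

5) The semi-graphoid closure of marginal statements needs exactly $p_k-1$ undirected graphs, and exactly $m_k$ graphs once DAGs are allowed.

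The first three results show what any extension of Paz's algorithm to semi-graphoids must pay. Contraction turns an output of exponentially many graphs into one of doubly exponentially many.

The third result is not exact. By lemma 4(b), however, all its bounds lie between $p_{k-1}$ and $p_{k+1}$, so the uncertainty amounts to one statement in either direction. Two related problems are left open:

1) The exact worst case for the semi-graphoid closure of $k$ unrestricted statements.

2) Whether $2^{O(2^k)}$ graphs suffice for all probabilistic consequences of $k$ unrestricted statements.

## REFERENCES

[Baioletti, Busanello & Vantaggi 2009] M. Baioletti, G. Busanello, B. Vantaggi, "Conditional independence structure and its closure: inferential rules and algorithms", International Journal of Approximate Reasoning 50, 2009.

[Geiger 1988] D. Geiger, "Towards the formalization of informational dependencies", UCLA Computer Science Department, Technical Report CSD-880053, 1988.

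[Geiger, Paz & Pearl 1991] D. Geiger, A. Paz, J. Pearl, "Axioms and algorithms for inferences involving probabilistic independence", Information and Computation 91, 1991.

[Lauritzen et al. 1990] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer, "Independence properties of directed Markov fields", Networks 20, 1990.

[McCarthy 1963] J. McCarthy, "A basis for a mathematical theory of computation", in Computer Programming and Formal Systems, North-Holland, 1963.

[Paz 1987] A. Paz, "A full characterization of pseudo-graphoids in terms of families of undirected graphs", UCLA Cognitive Systems Laboratory, Technical Report CSD-870055, 1987.

[Pearl 1988] J. Pearl, Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann, 1988.

[Pearl & Paz 1987] J. Pearl, A. Paz, "Graphoids: a graph-based logic for reasoning about relevance relations", in Advances in Artificial Intelligence II, North-Holland, 1987.

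[Sagiv et al. 1981] Y. Sagiv, C. Delobel, D. S. Parker, R. Fagin, "An equivalence between relational database dependencies and a fragment of propositional logic", Journal of the ACM 28, 1981.

[Shachter 1991] R. D. Shachter, "A graph-based inference method for conditional independence", Proc. 7th Conference on Uncertainty in Artificial Intelligence, 1991. arXiv:1303.5749.

[Studený 1994] M. Studený, "Semigraphoids are two-antecedental approximations of stochastic conditional independence models", Proc. 10th Conference on Uncertainty in Artificial Intelligence, 1994. arXiv:1302.6847.

[Studený 1998] M. Studený, "Complexity of structural models", Proc. Prague Stochastics '98, 1998.

## GLOSSARY

**Support:** The set $x\cup y\cup z$ of variables mentioned by $I(x,z,y)$.

**Marginal statement ($d$-statement):** A statement with empty conditioning set.

**Saturated statement ($c$-statement):** A statement whose support is all of $U$.

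**Domination:** A statement dominates those obtained from it by dropping variables of its sides or moving them into the conditioning set.

**Tree partition:** A partition of a subcube into the leaves of a decision tree. The $k$-cube has $p_k$ of them.

**Tree matching:** A tree partition into edges. The $k$-cube has $m_k$ of them.

**Refuted statement:** For a set $\Sigma$ of $e$-statements, an $e$-statement that splits a set of variables which no member of $\Sigma$ splits.
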